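# PÓLYA CLASSES AND BRACKETING: AN EXACT CONVERSE FOR THIN SUSLIN CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mathbf F$, $\mathbf F^*$ be uniformly bounded classes of functions on a Polish space, each with a jointly Borel parametrization by a Polish space. Bickel and Millar gave sufficient conditions under which $P_ng\to Pg$ for all $g\in\mathbf F^*$ forces a sequence of probabilities $P_n$ to converge to $P$ uniformly over $\mathbf F$. We give a necessary and sufficient condition when $\mathbf F^*$ is *thin*, that is, contains no Boolean independent family indexed in a Borel way by the Cantor set. Countable unions of Vapnik–Červonenkis classes are thin. For thin $\mathbf F^*$ and arbitrary $P$, the largest limiting uniform error equals the bracketing radius of $\mathbf F$, with brackets taken from the linear span of $\mathbf F^*$ and the constants. Thinness is the weakest hypothesis for this identity that is preserved by passing to subclasses and by adding a point to the sample space.

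**Key words and phrases:** Pólya class, bracketing, uniformity class, Boolean independence, Suslin class, Rosenthal compact, Baire category.

## 0. Foreword

Let $P$ be a Borel probability on a Polish space $X$, and let $\mathbf F$, $\mathbf F^*$ be nonempty classes of Borel functions from $X$ to $[-1,1]$. Write $Qf=\int f\,dQ$. Bickel and Millar (1992) call $\mathbf F$ a *Pólya class* for $P$ if every sequence of probabilities satisfying

$$P_ng\to Pg\quad\text{for each } g\in\mathbf F^* \tag{0.1}$$

also satisfies

$$\|P_n-P\|_{\mathbf F}\equiv\sup_{f\in\mathbf F}|P_nf-Pf|\to0. \tag{0.2}$$

They ask which classes have this property. Their first criterion is that $\mathbf F$ be covered, for each $\epsilon>0$, by finitely many $\epsilon$-brackets with endpoints in $\mathbf F^*$.

We show that this criterion becomes necessary once the endpoints may be linear combinations of members of $\mathbf F^*$ and constants. The assumptions are that both classes are Suslin and that $\mathbf F^*$ is thin; these terms are defined in Section 1. Nothing is assumed about $P$, and no continuity or separability is required of the classes. Under the same assumptions we find the exact amount by which (0.2) can fail.

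The theorem is proved in Section 2. Section 3 shows that every class that is not thin yields a counterexample, after passing to a subclass and adding one point to $X$. It also shows that no criterion with the logical form of a bracketing condition can characterize the Pólya property for all Suslin classes. Section 4 contains applications and two further counterexamples.

## 1. Background

Let $\mathbf V$ be the linear span of $\mathbf F^*\cup\{1\}$. We compare two numbers. The first is

$$\Delta=\sup\Big\{\limsup_n\|P_n-P\|_{\mathbf F}:\ \{P_n\}\text{ satisfies (0.1)}\Big\},$$

so that $\mathbf F$ is a Pólya class exactly when $\Delta=0$. The second is the *bracketing radius* $\beta$. It is the infimum of those $\epsilon>0$ for which there is a finite $\mathbf W\subset\mathbf V$ such that each $f\in\mathbf F$ admits $l,u\in\mathbf W$ with

$$l\le f\le u,\qquad P(u-f)\le\epsilon,\qquad P(f-l)\le\epsilon. \tag{1.1}$$

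A class is *Suslin* if it can be written as $\{g_\theta:\theta\in\Theta\}$ with $\Theta$ Polish and $(\theta,x)\mapsto g_\theta(x)$ Borel. This is the image admissible Suslin condition of empirical process theory.

An indexed family of functions $(k_w)$ is *independent at levels* $a<b$ if, for any disjoint finite sets of indices $I,J$, some point $x$ satisfies

$$k_w(x)<a\quad(w\in I),\qquad k_w(x)>b\quad(w\in J).$$

A *Cantor family* is a family $(k_w)_{w\in2^{\mathbb N}}$, jointly Borel in $(w,x)$, that is independent at some levels. A class is *thin* if it contains no Cantor family.

### A. Earlier results

**(A.1) Sufficient conditions.** The bracketing argument goes back to Blum (1955) and DeHardt (1971). Bickel and Millar (1992) apply it to (0.1) in their Proposition 2.1, and give compactness criteria in their Propositions 2.2 and 2.3. They prove no converse.

**(A.2) Weak and setwise convergence.** Billingsley and Topsøe (1967) characterize the Pólya classes when (0.1) is weak convergence. Stute (1976) and Topsøe (1977) treat setwise convergence, where uniformity over all convergent *nets* is characterized by finite approximation. These results concern particular choices of $\mathbf F^*$.

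**(A.3) Universal Glivenko–Cantelli classes.** Extending work of Adams and Nobel (2012), van Handel (2013) proves that a uniformly bounded, pointwise separable class on a standard space is Glivenko–Cantelli for all $P$ if and only if its bracketing numbers are finite for all $P$. The obstruction there is also a form of Boolean independence. His brackets are arbitrary measurable functions, so the theorem does not decide whether (0.1) implies (0.2) for a given $\mathbf F^*$ and $P$; see Example 4.2.

**(A.4) Nets and sequences.** A separation argument of the kind used in Korovkin theory (see Bauer (1973)) produces a measure that is close to $P$ on finitely many prescribed tests and almost $\beta$ away from $P$ on $\mathbf F$. We give it as Lemma 2.1. It settles the problem for nets and for countable $\mathbf F^*$.

The new step is to find a single *sequence* of such measures that passes uncountably many tests. This is not always possible (Examples 4.4 and 4.5). For measures carried by a fixed countable set, the relevant dichotomy is that of Bourgain, Fremlin and Talagrand (1978); Godefroy and Talagrand (1982) relate it to copies of $\ell^1$ of the continuum. Most of our work consists in reducing to that case.

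### B. Tools

**(B.1) Talagrand (1987).** Suppose a uniformly bounded class $\mathbf H$ of measurable functions is not Glivenko–Cantelli for a probability $\mu$. Then there are a set $A$ with $\mu(A)>0$ and numbers $a<b$ such that, for every $n$, the set
$$\{\theta\in A^{2n}:\ \text{some } h\in\mathbf H\text{ has } h(\theta_i)<a\text{ for } i\le n\text{ and } h(\theta_i)>b\text{ for } i>n\}$$
has outer measure $\mu(A)^{2n}$.

**(B.2) Mycielski (1967).** Let $\nu$ be a nonatomic probability on a Polish space $\Theta$, and let $D_n\subset\Theta^{2n}$ have $\nu^{2n}$-measure one for each $n$. Then there is a Borel map $e:2^{\mathbb N}\to\Theta$ such that $(e(w_1),\dots,e(w_{2n}))\in D_n$ for all $n$ and all distinct $w_1,\dots,w_{2n}$.

**(B.3) Rosenthal (1977); Bourgain, Fremlin and Talagrand (1978).** A *Rosenthal compact* is a pointwise compact set of Baire class one functions on a Polish space. In such a set, each point in the closure of a subset is the limit of a sequence from that subset. In particular, it is sequentially compact.

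If $\mathbf H$ is a countable, uniformly bounded set of continuous functions on a Polish space $\Theta$, then one of the following holds.

1. There are $h_1,h_2,\ldots\in\mathbf H$ and $a<b$ such that, for each $A\subset\mathbb N$, some $\theta$ has $h_j(\theta)>b$ for all $j\in A$ and $h_j(\theta)<a$ for all $j\notin A$.
2. The pointwise closure of the convex hull of $\mathbf H$ is a Rosenthal compact on $\Theta$.

**(B.4) Selection and category.** See Kechris (1995) and Oxtoby (1980). A Borel subset of a product of two Polish spaces, with all sections nonempty, has a selector that is measurable for the $\sigma$-field generated by the analytic sets. This is the Jankov–von Neumann theorem. The selector is universally measurable.

The following facts hold in arbitrary topological spaces. The sets with the Baire property form a $\sigma$-field closed under the Suslin operation. A Baire measurable map into a Polish space has a continuous restriction to some comeager set. Preimages of meager sets under continuous open maps are meager. If $N\subset\Omega\times2^{\mathbb N}$ is meager, then the section $N_\omega$ is meager for comeager many $\omega$ (Kuratowski–Ulam).

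**(B.5) Rademacher averages.** Let $\varepsilon_j$ be independent fair signs. For bounded $T\subset\mathbb R^n$, the contraction inequality gives
$$E\sup_{t\in T}\Big|\sum_j\varepsilon_j|t_j|\Big|\le2E\sup_{t\in T}\Big|\sum_j\varepsilon_jt_j\Big|.$$
Let $\theta_j$ be i.i.d. with law $\mu$, independent of the signs, and let $\hat\mu_n$ be their empirical measure. If $\mathbf H$ is bounded by one, symmetrization gives
$$E\sup_{h\in\mathbf H}\Big|\frac1n\sum_{j\le n}\varepsilon_jh(\theta_j)\Big|\le2E\|\hat\mu_n-\mu\|_{\mathbf H}+n^{-1/2}.$$
See Ledoux and Talagrand (1991, Theorem 4.12 and Lemma 6.3). We apply these only to suprema of jointly Borel functions over Polish spaces, which are universally measurable.

## 2. Necessary and Sufficient Conditions for F to be a Pólya Class

**Theorem 2.1.** *Let $\mathbf F$ and $\mathbf F^*$ be Suslin classes, and let $\mathbf F^*$ be thin. Then, for every $P$,*

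$$\Delta=\beta,$$

*and the supremum defining $\Delta$ is attained. In particular, $\mathbf F$ is a Pólya class for $P$ if and only if, for each $\epsilon>0$, it is covered by finitely many brackets $[l,u]$ with $l,u\in\mathbf V$ and $P(u-l)\le\epsilon$.*

The proof occupies this section.

### (i) Bracketing

If $\mathbf W$ is as in (1.1), then every probability $Q$ satisfies

$$\|Q-P\|_{\mathbf F}\le\epsilon+\max_{v\in\mathbf W}|Qv-Pv|. \tag{2.1}$$

Hence $\Delta\le\beta$ for arbitrary classes. In the other direction, finitely many tests are easy to pass.

**Lemma 2.1.** *Let $0\le r<\beta$, $\delta>0$ and $g_1,\dots,g_k\in\mathbf F^*$. There is a finitely supported probability $Q$ with $\max_i|Qg_i-Pg_i|<\delta$ and $\|Q-P\|_{\mathbf F}>r$.*

**Proof.** Suppose not. Put $g=(g_1,\dots,g_k)$ and $L=2/\delta$. For every $f\in\mathbf F\cup(-\mathbf F)$ and every finitely supported $Q$ we then have $Qf-Pf\le r+L|Qg-Pg|_\infty$. That is,
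$$\sup_Q\ \min_{|\lambda|_1\le L}\ \{Qf-Pf-\lambda\cdot(Qg-Pg)\}\le r.$$
The expression is affine in each variable and continuous in $\lambda$, and $\lambda$ ranges over a compact convex set. By the minimax theorem (Fan (1953)), one $\lambda=\lambda_f$ serves for all $Q$. Taking $Q$ to be a point mass gives
$$f\le v_f\equiv Pf+r+\lambda_f\cdot(g-Pg),\qquad P(v_f-f)=r.$$

The functions $v_f$ form a bounded subset of a finite dimensional subspace of $\mathbf V$. Take a finite $\eta$-net for them in the supremum norm, and add $\eta$ to each member. The resulting functions and their negatives satisfy (1.1) with $\epsilon=r+2\eta$. Thus $\beta\le r$, a contradiction. ∎

### (ii) A category criterion for independence

In this subsection $Y$ and $Z$ are nonempty Polish spaces. A *chart* in $Y$ is a Baire measurable map $\tau:S\to Y$, where $S$ is a nonempty completely metrizable space. It is essential that $S$ need not be separable.

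By (B.4), restrictions of charts to nonempty open sets are charts. So are finite or countable products of charts, and compositions of a chart with a Jankov–von Neumann selector.

For a Borel set $E\subset Y\times Z$ and charts $\tau:S\to Y$, $\sigma:T\to Z$, write $\tau E\sigma$ if
$$\{(s,t):(\tau(s),\sigma(t))\in E\}\ \text{ is comeager in } S\times T.$$

The next lemma rests on counting by induction on Borel sets, an idea taken from Stern (1984).

**Lemma 2.2.** *For each Borel set $E\subset Y\times Z$ there is a chart $\tau_0$ in $Y$ with the following property. If $\sigma$ is a chart in $Z$ and $\tau_0E\sigma$, then $\tau E\sigma$ for every chart $\tau$ in $Y$.*

**Proof.** Call $\tau,\tau'$ *$E$-equivalent* if $\tau E\sigma\iff\tau'E\sigma$ for all $\sigma$. The charts form a proper class. We claim that there is nevertheless a *set* $\mathcal T_E$ of charts meeting every $E$-equivalence class. It is enough to find an invariant, with values in a set, that determines the class; one then chooses a chart for each value that occurs.

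Let $E=G\times H$ be an open rectangle. Then $\tau E\sigma$ holds exactly when $\tau^{-1}(G)$ and $\sigma^{-1}(H)$ are both comeager. So there are at most two classes.

Let $E=\bigcap_nE_n$, where the claim holds for each $E_n$. Then $\tau E\sigma$ holds exactly when $\tau E_n\sigma$ for all $n$. So the class of $\tau$ is determined by an element of $\prod_n\mathcal T_{E_n}$.

Finally, suppose the claim holds for $E$. A set with the Baire property is nonmeager exactly when it is comeager in some nonempty open set. Therefore $\tau E^c\sigma$ fails exactly when $(\tau|_U)E(\sigma|_V)$ for some nonempty open $U,V$. So the $E^c$-class of $\tau$ is determined by the following subset of $\mathcal T_E$:
$$\{\rho\in\mathcal T_E:\ \rho\text{ is $E$-equivalent to }\tau|_U\text{ for some nonempty open }U\}.$$

The claim follows for all Borel sets. Define $\tau_0$ on the topological sum of the domains of the members of $\mathcal T_E$, letting it agree with each member on its domain. If $\tau_0E\sigma$, then $\rho E\sigma$ for all $\rho\in\mathcal T_E$, and hence for all charts. ∎

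**Proposition 2.1.** *Let $\phi:Y\times Z\to\mathbb R$ be bounded and Borel, and let $a<b<c$. Assume:*

(a) *every sequence in $Y$ has a subsequence $\{y_j\}$ such that $\phi(y_j,z)$ converges for all $z$;*

(b) *for each countable $Y_0\subset Y$, some $z$ has $\phi(y,z)>c$ for all $y\in Y_0$;*

(c) *for each finite $Z_0\subset Z$, some $y$ has $\phi(y,z)<a$ for all $z\in Z_0$.*

*Then there is a continuous map $\zeta:2^{\mathbb N}\to Z$ such that the functions $\phi(\cdot,\zeta(w))$, $w\in 2^{\mathbb N}$, are independent at levels $a<b$.*

**Proof.** Let $E=\{\phi>b\}$, and take $\tau_0:S\to Y$ from Lemma 2.2. Put $T=S^{\mathbb N}$. By (b) and selection, there is a chart $\sigma:T\to Z$ with

$$\phi(\tau_0(t_n),\sigma(t))>c\quad\text{for all } t\in T \text{ and all } n. \tag{2.2}$$

*Step 1.* We show that $\tau_0E\sigma$. Suppose not. Then there are nonempty open sets $U\subset S$ and $V=\prod_nV_n\subset T$, with $V_n=S$ for $n>k$, such that
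$$N=\{(s,t)\in U\times V:\ \phi(\tau_0(s),\sigma(t))>b\}$$
is meager. Identify $2^{\mathbb N}$ with the subsets of $\mathbb N$. For $(s,v,A)\in U^{\mathbb N}\times V\times2^{\mathbb N}$, define $t=t(s,v,A)\in V$ by
$$t_n=s_n\ \text{ if } n>k\text{ and } n\in A,\qquad t_n=v_n\ \text{ otherwise}.$$

Fix $j>k$, and consider the map $(s,v,A)\mapsto(s_j,t)$ on the clopen set $\{j\notin A\}$. It is continuous. To see that it is open, take a basic open set which, for some $L\ge j$, prescribes $A\cap\{1,\dots,L\}$ and requires $s_n\in U'_n$, $v_n\in V'_n$ for $n\le L$. Since $s_j$ is not used in forming $t$, the image of this set is
$$U'_j\times\prod_{n\le L}W_n\times S\times S\times\cdots,$$
where each $W_n$ is $U'_n$ or $V'_n$. This is open.

The preimage of $N$ under each of these maps is therefore meager. Together with (2.2), this shows that comeager many $(s,v,A)$ satisfy, for all $j>k$,

$$\phi(\tau_0(s_j),\sigma(t))>c\ \text{ if } j\in A,\qquad \phi(\tau_0(s_j),\sigma(t))\le b\ \text{ if } j\notin A. \tag{2.3}$$

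By the Kuratowski–Ulam and Baire theorems, we may fix $(s,v)$ so that (2.3) holds for comeager many $A$. By (a), there is an infinite $M\subset\mathbb N$ along which $\phi(\tau_0(s_j),z)$ converges for every $z$. For comeager many $A$, both $M\cap A$ and $M\setminus A$ are infinite. This contradicts (2.3).

*Step 2.* By Step 1 and the choice of $\tau_0$, we have $\tau E\sigma$ for every chart $\tau$, including charts constructed from $\sigma$ itself. By (c) and selection, there is for each $n$ a chart $\tau_n:T^n\to Y$ with
$$\phi(\tau_n(t^1,\dots,t^n),\sigma(t^i))<a,\qquad i\le n.$$
Since $\tau_nE\sigma$, there is a comeager set $D_n\subset T^{2n}$ on which $y=\tau_n(t^1,\dots,t^n)$ satisfies

$$\phi(y,\sigma(t^i))<a\quad(i\le n),\qquad\phi(y,\sigma(t^i))>b\quad(n<i\le2n). \tag{2.4}$$

*Step 3.* We finish with the construction of Mycielski (1964). Let $T_0\subset T$ be a comeager set on which $\sigma$ is continuous. Choose dense open sets $G_i\subset T^{p_i}$, $i\ge1$, so that those with $p_i=1$ have intersection inside $T_0$, and those with $p_i=2n$ have intersection inside $D_n$.

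Fix a complete metric on $T$. By induction on $m$, choose nonempty open sets $O_q\subset T$, $q\in\{0,1\}^m$, of diameter at most $2^{-m}$, each with closure inside its predecessor. Require also that
$$O_{q_1}\times\dots\times O_{q_{p_i}}\subset G_i\quad\text{whenever } i\le m\text{ and } q_1,\dots,q_{p_i}\text{ are distinct}.$$
At each stage there are finitely many requirements, and each can be met by shrinking the sets.

Let $e(w)$ be the point common to the sets $O_q$ along the branch $w$. Then $e:2^{\mathbb N}\to T_0$ is continuous, and it carries $2n$-tuples of distinct points into $D_n$. Any disjoint finite sets $I,J$ can be enlarged to disjoint sets of equal size. So by (2.4), $\zeta=\sigma\circ e$ is as required. ∎

**Remark 2.1.** When $\phi$ is the indicator of a Borel strict linear order, the proposition says that the order has a countable cofinal subset. That case follows from the theorem of Harrington and Shelah (1982) that such orders have no uncountable well ordered subsets.

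### (iii) Thin classes

In this subsection $\mathbf F^*=\{g_\theta:\theta\in\Theta\}$ is thin and Suslin. For a probability $Q$ on $X$, put
$$d_Q(\theta)=Qg_\theta-Pg_\theta.$$
Thus (0.1) says that $d_{P_n}\to0$ pointwise on $\Theta$. For a probability $\mu$ on $\Theta$, let $\theta_j$ be i.i.d. with law $\mu$, and put
$$R_n(\mu)=E\sup_{x\in X}\Big|\frac1n\sum_{j\le n}\varepsilon_jg_{\theta_j}(x)\Big|.$$

**Lemma 2.3.** *$R_n(\mu)\to0$ for every $\mu$.*

**Proof.** By (B.5) it suffices to show that the dual class $\{\theta\mapsto g_\theta(x):x\in X\}$ is Glivenko–Cantelli for $\mu$. Otherwise take $A,a,b$ from (B.1), and let $\nu=\mu(\cdot\mid A)$. The set $D_n$ of those $(\theta_1,\dots,\theta_{2n})$ for which some $x$ has $g_{\theta_i}(x)<a$ for $i\le n$ and $g_{\theta_i}(x)>b$ for $i>n$ is analytic. Hence it is measurable, and its $\nu^{2n}$-measure is one.

Since $D_1$ misses the diagonal, $\nu$ is nonatomic. Now (B.2) gives a Cantor family $(g_{e(w)})$, contrary to thinness. ∎

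**Lemma 2.4.** *Let $\mathcal Q$ be a countable set of finitely supported probabilities. The pointwise closure of $\{d_Q:Q\in\mathcal Q\}$ is a Rosenthal compact for some Polish topology on $\Theta$.*

**Proof.** Let $X_0$ be the union of the supports, and let $\mathbf H=\{\theta\mapsto g_\theta(x):x\in X_0\}$. Refine the topology of $\Theta$ to a Polish topology, with the same Borel sets, in which the members of $\mathbf H$ and the function $\theta\mapsto Pg_\theta$ are continuous. The second alternative of (B.3) gives the conclusion, so it remains to exclude the first.

Suppose the first holds, with $h_j(\theta)=g_\theta(x_j)$. Select a witness $\theta(A)$ universally measurably in $A$, and let $\mu$ be its law when $A$ is chosen by fair coin tossing. Let $A_1,\dots,A_n$ be independent copies of $A$. Almost surely, for each choice of signs, there is a $j$ that belongs to $A_i$ exactly when $\varepsilon_i=1$. Evaluating at $x_j$ and averaging over the signs gives $R_n(\mu)\ge(b-a)/2$. This contradicts Lemma 2.3. ∎

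**Proposition 2.2.** *Let $\{Q_y:y\in Y\}$ be finitely supported probabilities indexed by a Polish space, with $(y,\theta)\mapsto d_{Q_y}(\theta)$ Borel. If $0$ is in the pointwise closure of $\{d_{Q_y}:y\in Y\}$, then it is in the pointwise closure of a countable subfamily.*

**Proof.** Suppose not. Then for each countable $Y_0\subset Y$ there are $m$ and $z\in\Theta^m$ with
$$\phi(y,z)\equiv\sum_{i\le m}|d_{Q_y}(z_i)|>\frac1m\quad\text{for all } y\in Y_0.$$
One $m$ serves for all $Y_0$. Indeed, if each $m$ failed for some countable set, then every $m$ would fail for the union of these sets.

Fix this $m$. Put $Z=\Theta^m$, $c=1/m$, $b=c/2$ and $a=c/4$. Hypothesis (a) of Proposition 2.1 follows from Lemma 2.4, and (b) has just been shown. Hypothesis (c) holds because $0$ is in the closure of the whole family. Let $\zeta=(\zeta_1,\dots,\zeta_m)$ be the resulting map.

Let $w_j$ be i.i.d. fair coin sequences, and let $\mu_i$ be the law of $\zeta_i(w_1)$. The $w_j$ are almost surely distinct. By independence at levels $a<b$, and then by contraction,
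$$
\begin{aligned}
\frac{b-a}2&\le E\sup_y\frac1n\sum_{j\le n}\varepsilon_j\phi(y,\zeta(w_j))\\
&\le2\sum_{i\le m}E\sup_y\Big|(Q_y-P)\Big(\frac1n\sum_{j\le n}\varepsilon_jg_{\zeta_i(w_j)}\Big)\Big|
\ \le\ 4\sum_{i\le m}R_n(\mu_i).
\end{aligned}
$$
The right side tends to zero by Lemma 2.3, a contradiction. ∎

### (iv) Proof of Theorem 2.1

We know that $\Delta\le\beta$. If $\beta=0$, the constant sequence $P_n=P$ attains the supremum. Suppose then that $\beta>0$, and choose $r_k\in[0,\beta)$ increasing to $\beta$.

Write $\mathbf F=\{f_\xi:\xi\in\Xi\}$ with a jointly Borel parametrization. Parametrize the finitely supported probabilities by the Polish space $\mathcal M$ of finite lists of points and weights. The set
$$Y_k=\{(Q,\xi)\in\mathcal M\times\Xi:\ |Qf_\xi-Pf_\xi|>r_k\}$$
is Borel, so it carries a Polish topology with the same Borel sets. By Lemma 2.1, $0$ is in the closure of $\{d_Q:(Q,\xi)\in Y_k\}$. Proposition 2.2 therefore gives a countable set $\mathcal Q_k$ of finitely supported probabilities, each with $\|Q-P\|_{\mathbf F}>r_k$, such that $0$ is in the closure of $\{d_Q:Q\in\mathcal Q_k\}$.

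Let $K$ be the closure of $\{d_Q:Q\in\bigcup_k\mathcal Q_k\}$. By Lemma 2.4 it is a Rosenthal compact. So is $K\times[0,1]$, as one sees by adding an isolated point to $\Theta$. The point $(0,0)$ lies in the closure of
$$\{(d_Q,1/k):\ k\ge1,\ Q\in\mathcal Q_k\}.$$
By (B.3) there are $k_n\to\infty$ and $P_n\in\mathcal Q_{k_n}$ with $d_{P_n}\to0$ pointwise. This sequence satisfies (0.1), and $\liminf_n\|P_n-P\|_{\mathbf F}\ge\beta$.

Finally, the bracketing condition in the theorem is equivalent to $\beta=0$, because $P(u-l)=P(u-f)+P(f-l)$. ∎

## 3. Stability and Optimality of Thinness

A *one-point extension* of a class on $X$ is a class on $X\cup\{\infty\}$ whose restrictions to $X$ make up the given class. Here $\infty$ is a new isolated point.

**Proposition 3.1.** *Subclasses and one-point extensions of thin classes are thin. A class is thin if it is separable in the supremum norm. It is also thin if it is a countable union of classes, each having finite fat-shattering dimension at every scale. In particular, countable unions of Vapnik–Červonenkis classes of sets are thin.*

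**Proof.** The statement about subclasses is clear. In an infinite independent family each finite pattern is realized by at least two points, because it can be extended to one more index in two ways. Deleting $\infty$ therefore preserves independence.

Members of an independent family are at least $b-a$ apart in the supremum norm. This settles the separable case.

For the last case we use the duality argument of Assouad (1983). If a Cantor family lies in a countable union, one term of the union contains infinitely many of its members. Index $2^n$ of them as $k_A$, $A\subset\{1,\dots,n\}$. Choose $x_i$ with $k_A(x_i)>b$ when $i\in A$ and $k_A(x_i)<a$ otherwise. Then $x_1,\dots,x_n$ are shattered with gap $b-a$, and $n$ is arbitrary. ∎

For example, the class of all semialgebraic subsets of $\mathbb R^d$ is thin and Suslin, although its Vapnik–Červonenkis dimension is infinite.

**Proposition 3.2.** *Let $(k_w)$ be a Cantor family with values in $[-1,1]$, independent at levels $a<b$. It has a Suslin one-point extension such that, with $\mathbf F=\mathbf F^*$ equal to this extension and $P=\delta_\infty$,*
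$$\Delta=0\qquad\text{and}\qquad\beta\ge b-a.$$

**Proof.** The function $(w,x)\mapsto k_w(x)$ is of some Baire class $\gamma<\omega_1$. By dominated convergence and induction on $\gamma$, the function $w\mapsto Qk_w$ is of class at most $\gamma$ for every probability $Q$ on $X$. The Baire hierarchy on $2^{\mathbb N}$ does not collapse, so there is a Borel function $h:2^{\mathbb N}\to\{a,b\}$ that is not of class $\gamma+1$ or lower. Put $k_w(\infty)=h(w)$.

Let $P_n$ satisfy (0.1), and write $P_n=(1-\alpha_n)\delta_\infty+\alpha_nQ_n$ with $Q_n$ a probability on $X$. Then $\alpha_n(Q_nk_w-h(w))\to0$ for all $w$. If $\alpha_n\not\to0$, then $Q_nk_w\to h(w)$ for all $w$ along a subsequence, contrary to the choice of $h$. Hence $P_n\to P$ in total variation, and $\Delta=0$.

Now let $\mathbf W\subset\mathbf V$ be finite. It lies in the span of $1,k_{w_1},\dots,k_{w_p}$ for some distinct $w_1,\dots,w_p$. Take a further index $w_0$, and choose one point of $X$ for each of the $2^{p+1}$ patterns on $w_0,\dots,w_p$. The convex hull of the corresponding vectors $(k_{w_i}(x))_{i=0}^p$ contains $[a,b]^{p+1}$. Indeed, any linear functional is at least as large at one of these vectors as it is anywhere on the cube.

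Consequently there is a probability $Q$ with $Qk_{w_i}=h(w_i)$ for $1\le i\le p$ and $Qk_{w_0}=a+b-h(w_0)$. This $Q$ agrees with $P$ on $\mathbf W$, and $\|Q-P\|_{\mathbf F}\ge b-a$. By (2.1), $\beta\ge b-a$. ∎

Theorem 2.1 and the last two propositions combine as follows.

**Corollary 3.1.** *Consider collections of Suslin classes that are closed under taking Suslin subclasses and Suslin one-point extensions. The thin Suslin classes form the largest such collection in which, for $\mathbf F=\mathbf F^*$ and every $P$, the Pólya property implies $\beta=0$.*

One might hope to cover all Suslin classes by changing the criterion. The condition $\beta=0$ asserts that there exist countably many indices and coefficients with a coanalytic property. It is thus a $\boldsymbol\Sigma^1_2$ condition on the class. Since some $\boldsymbol\Pi^1_2$ sets are not $\boldsymbol\Sigma^1_2$, the next result excludes every criterion of that form. Let $\mathcal N=\mathbb N^{\mathbb N}$.

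**Proposition 3.3.** *For every $\boldsymbol\Pi^1_2$ set $A\subset\mathcal N$ there are $X$, $P$ and classes $\mathbf F_\alpha=\{g_{\alpha,\theta}:\theta\in\Theta\}$, $\alpha\in\mathcal N$, jointly Borel in $(\alpha,\theta,x)$, such that $\mathbf F_\alpha$ is a Pólya class for $P$, with $\mathbf F^*=\mathbf F_\alpha$, exactly when $\alpha\in A$.*

**Proof.** There is a closed set $B\subset\mathcal N^3$ such that $\alpha\in A$ exactly when the section $B_\alpha\subset\mathcal N^2$ projects onto the first factor. Let $X=(\mathcal N\times\mathbb N)\cup\{\infty\}$ and $P=\delta_\infty$. Let $\mathbf F_\alpha$ consist of the indicators of the sets $\mathcal N\times\{j\}$ and of the sets $C\times\mathbb N$, where $C$ is the projection of a $\sigma$-compact subset of $B_\alpha$. Parametrize the latter by sequences of compact subsets of $\mathcal N^2$, discarding the terms not contained in $B_\alpha$. This parametrization is jointly Borel.

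If $\alpha\notin A$, take $s$ outside the projection of $B_\alpha$. The point masses at $(s,n)$ satisfy (0.1) but not (0.2).

If $\alpha\in A$, let $P_n$ satisfy (0.1). Apply Lusin's theorem to a selector for $B_\alpha$ and the measure $D\mapsto\sum_n2^{-n}P_n(D\times\mathbb N)$. This gives a set $C$ as above with $P_n(\mathcal N\times\mathbb N)=P_n(C\times\mathbb N)$ for all $n$. The right side tends to zero, so $P_n\to P$ in total variation. ∎

## 4. Applications

**Example 4.1.** *Random measures.* In statistical work $P_n$ is usually random, and (0.1) holds only in probability, or outside a null set depending on $g$. When $\mathbf F^*$ is uncountable, the Pólya property cannot then be applied path by path. Theorem 2.1 removes this difficulty.

**Proposition 4.1.** *Let $\mathbf F$, $\mathbf F^*$ be Suslin, with $\mathbf F^*$ thin. For each $\epsilon>0$ there are $g_1,\dots,g_k\in\mathbf F^*$ and $C<\infty$ such that every probability $Q$ satisfies*

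$$\|Q-P\|_{\mathbf F}\le\Delta+\epsilon+C\max_{i\le k}|Qg_i-Pg_i|. \tag{4.1}$$

*Moreover, the following are equivalent:*

(a) *$\mathbf F$ is a Pólya class for $P$;*

(b) *$\mathbf F$ is a Pólya class for $P$ with $\mathbf F^*$ replaced by some countable subclass;*

(c) *(0.1) implies (0.2) for nets of probabilities;*

(d) *whenever random probabilities satisfy $\hat P_ng\to Pg$ in probability for each $g\in\mathbf F^*$, we have $\|\hat P_n-P\|_{\mathbf F}\to0$ in outer probability;*

(e) *statement (d) holds with almost sure convergence in both hypothesis and conclusion.*

**Proof.** Inequality (4.1) follows from (2.1) and $\beta=\Delta$. If (a) holds, then (4.1) with $\epsilon=1,1/2,1/3,\dots$ gives (b)–(e). Each of (b)–(e) plainly implies (a). ∎

In particular, under these hypotheses a Pólya class obeys the uniform law of large numbers for every stationary ergodic process with marginal $P$.

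**Example 4.2.** *Half-lines.* Let $\mathbf F=\mathbf F^*$ consist of the indicators of the sets $(-\infty,t]$, and let $p=\max_sP\{s\}$. The line can be cut into finitely many intervals $(t_{i-1},t_i]$, the outer two unbounded, of mass at most $p+\epsilon$. Hence $\beta\le p$.

Conversely, for any $s$, finitely many members of $\mathbf V$ are all constant on some interval $[t,s]$ with $t<s$. If one of them, $u$, dominates $f=1_{(-\infty,t]}$, then $P(u-f)\ge P\{s\}$. Thus $\Delta=\beta=p$, which recovers Pólya's theorem and its familiar converse.

**Example 4.3.** *Polyhedra.* Theorem 2.1 turns a proof by compactness into the existence of brackets. Let $\mathbf F^*$ consist of the indicators of closed half-spaces in $\mathbb R^d$. For fixed $k$, let $\mathbf F$ consist of the indicators of intersections of $k$ closed half-spaces. The treatment of convex sets by Bickel and Millar (1992, Example 4.2) starts from weak convergence and needs a continuity hypothesis on $P$. With half-spaces as tests, no such hypothesis is needed for polyhedra.

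**Proposition 4.2.** *For every $P$ on $\mathbb R^d$, this $\mathbf F$ is a Pólya class. Hence, for each $\epsilon>0$, it is covered by finitely many $\epsilon$-brackets whose endpoints have the form $c_0+\sum_{i\le m}c_i1_{H_i}$, with the $H_i$ closed half-spaces.*

**Proof.** Assume (0.1). By the Cramér–Wold theorem, $P_n\Rightarrow P$. Suppose $A,B$ are closed, $P_nA\to PA$ and $P_nB\to PB$. Then
$$P_n(A\cap B)+P_n(A\cup B)\to P(A\cap B)+P(A\cup B).$$
The portmanteau theorem bounds the upper limit of each term by the corresponding term on the right, so each term converges. By inclusion–exclusion, $P_n\to P$ on the field $\mathcal A$ generated by the half-spaces.

We claim that, for any affine subspace $L$ and closed half-spaces $H_n$, there is $A\in\mathcal A$ such that $(P_n+P)(L\cap(H_n\triangle A))\to0$ along a subsequence. We use induction on the dimension, starting from $L=\emptyset$.

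Write $L\cap H_n=\{x\in L:\ell_n(x)\ge0\}$, where $\ell_n$ is an affine function on $L$ of norm one. Pass to a subsequence with $\ell_n\to\ell$. Then $L'=\{x\in L:\ell(x)=0\}$ is empty or has smaller dimension. The compact sets
$$K_\eta=\{x\in L:\ |\ell(x)|\ge\eta,\ |x|_\infty\le1/\eta\}$$
belong to $\mathcal A$ and increase to $L\setminus L'$ as $\eta\downarrow0$. On each $K_\eta$, the set $H_n$ agrees with $\{\ell>0\}$ for large $n$. Since $P_n\to P$ on $\mathcal A$, the set $\{\ell>0\}$ serves on $L\setminus L'$. The induction hypothesis deals with $L'$, and the claim follows.

Apply the claim $k$ times with $L=\mathbb R^d$. For any $f_n\in\mathbf F$, every subsequence has a further subsequence along which $(P_n+P)|f_n-1_A|\to0$ for some $A\in\mathcal A$. Hence $P_nf_n-Pf_n\to0$, which proves (0.2). Theorem 2.1 supplies the brackets. ∎

**Example 4.4.** *A Suslin class that is not thin.* Let $P$ be Lebesgue measure on $[0,1]$. Let $\mathbf F=\mathbf F^*$ consist of the indicators of nonempty countable sets, parametrized by $[0,1]^{\mathbb N}$. Given $\{P_n\}$, one countable set $C$ contains all atoms of all the $P_n$, and $\|P_n-P\|_{\mathbf F}=P_nC$. So $\mathbf F$ is a Pólya class.

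The empirical measures of an i.i.d. sample converge almost surely on each member of $\mathbf F$, yet stay at distance one from $P$. Proposition 4.1 thus fails without thinness.

**Example 4.5.** *A thin class that is not Suslin.* With the same $P$, well order a subset of $[0,1]$ in type $\omega_1$. Let $\mathbf F=\mathbf F^*$ consist of the indicators of its proper initial segments. These sets are countable and form a chain, so the class has Vapnik–Červonenkis dimension one.

Given $\{P_n\}$, the atoms lying in the ordered set are all contained in one segment $C$. Then $\|P_n-P\|_{\mathbf F}=P_nC$, so $\Delta=0$. On the other hand, finitely many members of $\mathbf V$ are all constant outside one segment. If one of them dominates the indicator of a longer segment, its integral is at least one. Hence $\beta\ge1$. The measurability hypothesis in Theorem 2.1 therefore cannot be omitted, even for Vapnik–Červonenkis classes.
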